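# On the Limits of the Sufficient Impurity Decrease Condition for CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumder and Wang proved that CART has prediction error $\widetilde O(n^{-\phi(\lambda)})$ under the sufficient impurity decrease (SID) condition with coefficient $\lambda$, and verified this condition for a class of additive models. We examine how far these two results can be improved. First, we construct a univariate signal showing that the exponent $\phi(\lambda)$ is sharp up to a factor $1+O(\lambda^{1/4})$, over all depths covered by their bound. Second, we prove that SID forces an exact form of sparsity. Under any design with density bounded above and away from zero, a bounded measurable function satisfying SID is determined at almost every point by at most $\lfloor 1/\lambda\rfloor$ of its coordinates, and so has no interactions of higher order. This number is optimal. We also exhibit additive models for which their SID coefficient is sharp up to a universal constant.

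## 1 Introduction

CART [1] fits a regression tree by choosing one split at a time, so its guarantees need an assumption that single splits make progress. The SID condition of Chi, Vossler, Fan and Lv [4] is such an assumption: every rectangle must have a split that removes a fraction $\lambda$ of the variance of the signal.

We work with the model
$$y_i=f^*(x_i)+\epsilon_i,\qquad i\in[n],$$
where the $x_i$ are i.i.d. from a distribution $\mu$ on $[0,1]^p$ and $|y_i|\le U$. Let $\hat f^{(d)}$ be the CART estimator of depth $d$. Under SID, Mazumder and Wang [6, Theorem 2.3] showed that with probability at least $1-\delta$, for all $\alpha>0$,
$$\|\hat f^{(d)}-f^*\|_{L^2(\mu)}^2\le 2\operatorname{Var}(f^*(X))\Big(1-\frac{\lambda}{(1+\alpha)^2}\Big)^d+CU^2\,\frac{2^d(d\log(np)+\log(1/\delta))}{\alpha n}.\tag{1}$$
A suitable depth $d\le\lceil\log_2n\rceil$ gives the rate
$$\widetilde O(n^{-\phi(\lambda)}),\qquad \phi(\lambda)=\frac{-\log_2(1-\lambda)}{1-\log_2(1-\lambda)}.\tag{2}$$
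They showed that (2) is tight at $\lambda=3/4$. Their sufficient conditions, however, give coefficients of order $1/p$ or less. This leaves two questions:

- Is the exponent $\phi(\lambda)$ correct when $\lambda$ is small?
- Could better sufficient conditions give larger coefficients, or cover signals in which many features act together?

Section 2 addresses the first question and Section 3 the second. Complete proofs are in the appendices.

### 1.1 Related literature

The closest lower bound is due to Tan, Agarwal and Yu [8], who proved that honest trees have risk $\Omega(n^{-2/(p+2)})$ on additive models with $p$ nonconstant $C^1$ components. A linear function of $p$ independent uniform features has $\lambda=3/(4p)$. As $\lambda\to0$, the exponent in this lower bound exceeds $\phi(\lambda)$ by the factor $\frac83\log 2\approx1.85$. Other lower bounds concern pointwise error [3] or binary features [9]. Xu, Cai and Tan [10] obtain pointwise rates with exponents free of $\lambda$ by combining SID with Hölder smoothness and a stopping rule based on impurity decrease. Our example uses the tendency of CART to cut near the ends of a cell, which was already noted in [1].

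Chi et al. [4, Section 3.1.2] observed that, in their examples, $1/\lambda$ grows at least linearly with the number of relevant features. We know of no earlier theorem deriving sparsity from SID for general functions. The corresponding statement is false for binary features, where related conditions were studied in [7]. For instance, $\sum_j2^{-j}x_j$ on the uniform cube $\{0,1\}^p$ satisfies SID with $\lambda=3/4$ for every $p$. Our notion of a determining set is a continuous version of a certificate in query complexity [2].

### 1.2 Contributions

Theorem 2.1 reduces the factor $1.85$ to $1+o(1)$ at every depth for which (1) is informative.

Theorem 3.1, the main result, is a necessary condition for SID that assumes no smoothness, additivity or independence. It shows that the SID class consists of locally sparse functions, with a sparsity level that does not depend on the dimension or the design.

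Finally, Mazumder and Wang suggested that their SID coefficients are not tight. Proposition 3.3 shows that, over a wide range of parameters, their main formula can be improved only by a constant factor.

### 1.3 Basics of CART

A rectangle is a product of intervals of positive length. A split $(j,b)$ divides a rectangle $A$ into $A_L=A\cap\{x_j\le b\}$ and $A_R=A\setminus A_L$. For a signal $f$, put
$$V(A)=\mu(A)\operatorname{Var}(f(X)\mid X\in A),\qquad \Delta(A,j,b)=V(A)-V(A_L)-V(A_R),$$
and $\Delta^*(A)=\sup_{j,b}\Delta(A,j,b)$. Let $\widehat\Delta$ be the same quantity computed from the responses and the empirical distribution. CART splits every leaf at a maximizer of $\widehat\Delta$ until depth $d$, and predicts by leaf averages.

We use two standard identities. For every constant $c$,
$$\Delta(A,j,b)=\sum_{H\in\{A_L,A_R\}}\frac{(\int_H(f-c)\,d\mu)^2}{\mu(H)}-\frac{(\int_A(f-c)\,d\mu)^2}{\mu(A)}.\tag{3}$$
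If $H$ is either child and $q=\mu(H)/\mu(A)\in(0,1)$, then
$$\frac{\Delta(A,j,b)}{\mu(A)}=\operatorname{Cov}(f,h\mid X\in A)^2,\qquad h=\frac{1_H-q}{\sqrt{q(1-q)}}.\tag{4}$$

**Assumption 1.1.** The distribution $\mu$ has a density $\rho$ with $0<\underline\theta\le\rho\le\bar\theta<\infty$. The signal is bounded and Borel measurable. The errors are i.i.d., centered, bounded and independent of the features.

**Definition 1.2.** The pair $(f,\mu)$ satisfies $\mathrm{SID}(\lambda)$, for $\lambda\in(0,1]$, if $\Delta^*(A)\ge\lambda V(A)$ for every rectangle $A\subseteq[0,1]^p$.

### 1.4 Notations

We write $Q=[0,1]^p$, $\kappa=\bar\theta/\underline\theta$, $|E|$ for Lebesgue measure, $\#S$ for cardinality and $x_S=(x_j)_{j\in S}$. The constants $c,C>0$ may change between lines and are universal unless stated otherwise.

## 2 Lower bound for CART under the SID property

**Theorem 2.1.** *There are universal constants $\lambda_0,C>0$ such that the following holds. For each $\lambda\in(0,\lambda_0]$ there are a constant $c_\lambda>0$ and a function $f^*:[0,1]\to\{-1,0,1\}$ that satisfies $\mathrm{SID}(\lambda)$ under the uniform design. For any errors as in Assumption 1.1 and all large $n$, with probability at least $1-1/n$,*
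$$\|\hat f^{(d)}-f^*\|_{L^2(\mu)}^2\ge c_\lambda\exp\big(-(1+C\lambda^{1/4})\lambda d\big)\qquad\text{for all } d\le\frac{\log n}{2\lambda}.\tag{5}$$
*On the same event,*
$$\min_{d\le\lceil\log_2n\rceil}\|\hat f^{(d)}-f^*\|_{L^2(\mu)}^2\ge c_\lambda\, n^{-(1+C\lambda^{1/4})\phi(\lambda)}.\tag{6}$$

The bound (1) cannot tend to zero when $d\ge\log_2n$, so (6) covers its whole useful range. Thus the bias term in (1) and the exponent in (2) are both asymptotically exact as $\lambda\to0$. The proof bounds only the approximation error. It therefore applies with no noise, after pruning, and with arbitrary leaf values.

The signal contains long runs of alternating steps, which CART removes one at a time. Such a run does not suffice by itself: an interval that starts inside a step can have only a third of the usual impurity decrease. We repair this by placing a plateau after each run, at a distance equal to the square of its length. Splitting after the plateau is almost as good as removing a full step, wherever the interval starts. This split certifies SID, but CART does not choose it until the run is exhausted. Appendix A gives the details.

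## 3 Structure of functions satisfying the SID condition

**Definition.** Feature $j$ is *active* at $x$ if the function $t\mapsto f(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_p)$ is not a.e. constant on $[0,1]$. Let $S(x)$ be the set of active features. A set $S\subseteq[p]$ *determines* $f$ at $x$ if $y\mapsto f(x_S,y)$ is a.e. constant on $[0,1]^{S^c}$.

**Theorem 3.1.** *Suppose that Assumption 1.1 and $\mathrm{SID}(\lambda)$ hold, and let $k=\lfloor1/\lambda\rfloor$. Then for almost every $x$:*

1. *$S(x)$ determines $f^*$ at $x$;*
2. *$\#S(x)\le k$.*

*Moreover, up to null sets, $Q$ is partitioned into sets $D_S$ with $\#S\le k$, such that membership in $D_S$ depends only on $x_S$ and*
$$f^*(x)=\sum_{\#S\le k}1_{D_S}(x)\,f_S(x_S)\quad\text{a.e.}\tag{7}$$

The representation (7) is exact, so even arbitrarily small effects count toward $k$. It also shows that all ANOVA components of order above $k$ vanish, in the decomposition with respect to Lebesgue measure. The same is then true of sums of $\mathrm{SID}(\lambda)$ functions and of their $L^2$ limits.

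**Corollary 3.2.** *Under Assumption 1.1, $\mathrm{SID}(\lambda)$ implies $\lambda\le1/s$ in each of the following cases:*

- *$f^*$ is additive with $s$ components that are not a.e. constant;*
- *$f^*$ is strictly monotone in each of $s$ features;*
- *$f^*$ is real analytic and depends on $s$ features.*

Indeed, in each case the $s$ features are active almost everywhere. No choice of design or sufficient condition can make (2) better than $n^{-\phi(1/s)}$ for these signals.

The next two examples use the uniform design and the following consequence of (4) and the triangle inequality. Suppose that $f_0$ satisfies the SID inequality on $A$ with coefficient $\lambda'$, and that $V_{f-f_0}(A)\le\varepsilon^2V_{f_0}(A)$ with $\varepsilon^2\le\lambda'$. Then $f$ satisfies it with coefficient
$$\Big(\frac{\sqrt{\lambda'}-\varepsilon}{1+\varepsilon}\Big)^2.\tag{8}$$

**Example 3.1 (The value of $k$ is optimal).** Let $s_j=1\{x_j>1/2\}$ and $f_0=\sum_{j\le k}s_j$. On any rectangle, the variance of $f_0$ is a sum of $k$ terms, each of which can be removed by one split. Hence $f_0$ satisfies $\mathrm{SID}(1/k)$ and has $k$ active features everywhere. Also $\operatorname{Var}(\prod_js_j)\le\sum_j\operatorname{Var}(s_j)$ on every rectangle. By (8), the function $f_0+\varepsilon\prod_{j\le k}s_j$, which has an interaction of order $k$, satisfies SID with a coefficient tending to $1/k$ as $\varepsilon\to0$.

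**Example 3.2 (Sparsity need not be global).** Let $J_2,\dots,J_p$ be disjoint open subintervals of $[0,1]$, let $d_j(t)=\operatorname{dist}(t,\mathbb R\setminus J_j)$, and set
$$f(x)=x_1+\tfrac1{100}\sum_{j=2}^pd_j(x_1)s_j.$$
This function depends on all $p$ features and satisfies $\mathrm{SID}(2/5)$.

To see this, let $c$ be the midpoint of the first side of $A$, and obtain $f_0$ by replacing each $d_j(x_1)$ with $d_j(c)$. Then $f_0$ is $x_1$ plus at most one step function. If these two terms have variances $v_1,v_2$ on $A$, the best split removes $\max(\frac34v_1,v_2)\ge\frac37(v_1+v_2)$. Since $|f-f_0|\le|x_1-c|/100$, (8) applies with $\lambda'=3/7$ and $\varepsilon=1/100$.

We now return to additive models. The class $LRP([0,1],\tau)$ of [6] consists of the differentiable functions $g$ such that, for every subinterval $J$,
$$\Big(\int_J|g'|\Big)^2\le\frac{\tau^2}{|J|}\inf_{c\in\mathbb R}\int_J(g-c)^2.\tag{9}$$
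By [6, Proposition 3.1], an additive model with components in this class satisfies SID with $\lambda=4/(p\tau^2\kappa)$. All three factors are needed simultaneously.

**Proposition 3.3.** *There is a universal constant $C$ with the following property. If $p\ge1$, $\kappa\ge1$ and $\tau^2\ge Cp(1+\log\kappa)$, then some design with $\bar\theta/\underline\theta=\kappa$ and some additive function with components in $LRP([0,1],\tau)$ satisfy*
$$\Delta^*(Q)\le\frac{C}{p\tau^2\kappa}V(Q),\qquad V(Q)>0.$$

## 4 Proof sketch of Theorem 3.1

SID passes to almost every slice of the cube. Suppose that two disjoint sets of features each determine a nonconstant $f$ on a set of positive measure. We can then find a rectangle where $f$ differs from a constant only on the intersection of two rare events, one for each set. No single split detects this intersection. Hence determining sets are closed under intersection, which gives the first assertion.

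For the second, fix a point at which $s$ features are active. Brouwer's theorem gives arbitrarily low-variance rectangles around this point on which the best splits of all $s$ features are exactly tied. These splits become asymptotically uncorrelated, even under a dependent design. Their decreases therefore sum to at most $1+o(1)$ times the variance, and so $\lambda\le1/s$.

## 5 Conclusion and discussions

For small $\lambda$, the exponent of Mazumder and Wang has the correct leading constant. The SID condition itself reaches only functions that are determined, point by point, by at most $1/\lambda$ features. To cover dense signals with a fixed coefficient, the condition must be weakened, for instance by requiring it on fewer rectangles.

Theorem 2.1 is a statement about CART at the stated depths. It is not a minimax bound, and it does not exclude better rates for deeper trees. We also do not claim that $\phi(\lambda)$ is exactly attained at a fixed small $\lambda$.

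## Appendix A. Proof of Theorem 2.1

### A.1 Construction

Let $m$ be a large even integer and let $0<\beta\le1/m$. Put
$$r=1-\beta,\qquad P=m^4+m^3+m^2,\qquad L=P/\beta.$$
On the initial *block* $[0,P)$ define
$$g(t)=\begin{cases}(-1)^i,& t\in[i,i+1),\ 0\le i<m^3\quad\text{(the run)},\\ 0,& t\in[m^3,P-m^2)\quad\text{(the gap)},\\ 1,& t\in[P-m^2,P)\quad\text{(the plateau)}.\end{cases}$$
Extend $g$ to $[0,L)$ by $g(P+rt)=-g(t)$, and set $g=0$ on $[L,\infty)$. Block number $i$ is thus a copy of the initial block, with lengths multiplied by $r^i$ and sign $(-1)^i$.

Let $F(t)=\int_0^tg$. Since $F(P+rt)=m^2-rF(t)$, induction on the blocks gives
$$0\le F\le m^2\ \text{ everywhere},\qquad 0\le F\le1\ \text{ on }[0,P-m^2].\tag{10}$$
Define $\Gamma(a,t)=(F(t)-F(a))^2/(t-a)$ for $t>a$, and $\Gamma(a,t)=0$ otherwise. This function is continuous because $|g|\le1$.

### A.2 Technical lemmas

In this subsection, $V$ and $\Delta^*$ refer to $g$ and Lebesgue measure.

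**Lemma A.1.** *There is a universal constant $C_1$ such that, for large $m$, every bounded interval $I\subset[0,\infty)$ satisfies*
$$\Delta^*(I)\ge\min\Big\{\frac1{256m^4},\ \Big(1-\frac{C_1}m\Big)\frac\beta{m^3}\Big\}V(I).$$

*Proof.* Write $I=[a,b]$. If $a\ge L$, then $V(I)=0$. Otherwise, by self-similarity, we may assume $a<P$.

**Long intervals: $|I|\ge mP$.** There is $t\le2P$ with $\Gamma(a,t)\ge1-C/m$:

- If $a\le P-m^2$, then $\Gamma(a,P)\ge(m^2-1)^2/P$.
- If $P-m^2<a\le P-1$, then $\Gamma(a,P)=P-a\ge1$.
- If $a>P-1$, then $\Gamma(a,P+rP)\ge(rm^2-1)^2/(1+rP)$.

By (3) and (10), $\Delta^*(I)\ge\Gamma(a,t)-m^4/|I|\ge1-C/m$. The claim follows from $V(I)\le\int g^2=(m^3+m^2)/\beta$.

**Short intervals: $|I|<mP$.** The blocks that meet $I$ lie in $[0,(m+2)P]$, so
$$V(I)\le(m+2)(m^3+m^2)\le2m^4.$$
Let $\bar g$ be the mean of $g$ on $I$. By (3), $|\int_a^t(g-\bar g)|^2\le\Delta^*(I)\min(t-a,b-t)$. Hence, if $g$ equals a constant $g_J$ on an interval $J\subseteq I$ contained in $[a,a+w]$ or in $[b-w,b]$, then
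$$\Delta^*(I)\ge\frac{|J|^2(g_J-\bar g)^2}{4w}.\tag{11}$$

Call the maximal subintervals of $I$ on which $g$ is constant its *pieces*. Values on consecutive pieces differ by at least $1$. With at most two pieces, $\Delta^*(I)=V(I)$. Otherwise, each of the first three pieces has length at least $1/2$ unless it is truncated by an endpoint of $I$.

Suppose the first and third pieces are both shorter than $1/2$. Then there are exactly three pieces. If $\ell$ is the larger of the two outer lengths, $V(I)\le8\ell$. Apply (11), with $w=2\ell$, to that outer piece and to the adjacent subinterval of length $\ell$. On one of them $|g_J-\bar g|\ge1/2$, so $\Delta^*(I)\ge\ell/32\ge V(I)/256$.

In the remaining case, let $J,J'$ be the first two consecutive pieces of length at least $1/2$. The part of $I$ before $J$ is shorter than $1/2$.

If $|I|\le2m^2$, apply (11) to $J$ and $J'$ with $w=|I|$. Since $V(I)\le|I|$,
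$$\Delta^*(I)\ge\frac1{64|I|}\ge\frac{V(I)}{256m^4}.$$

If $|I|>2m^2$, then $|\bar g|\le1/2$ by (10). When $g_J\ne0$, apply (11) to $J$ with $w=|J|+1/2\le4|J|^2$. When $g_J=0$, the piece $J'$ lies in the initial plateau. It is either the whole plateau, and we take $w=P\le2|J'|^2$, or the last piece, and we take $w=|J'|\le2|J'|^2$. In all these cases $\Delta^*(I)\ge1/64\ge V(I)/(128m^4)$. ∎

The next lemma describes the path that CART will follow. Define
$$a_k=k\quad(0\le k\le m^3),\qquad a_{k+m^3+1}=P+ra_k,\qquad \sigma_k=r^{\lfloor k/(m^3+1)\rfloor}.$$

**Lemma A.2.** *There are $\varepsilon,\eta\in(0,1/4]$, depending only on $m$ and $\beta$, with the following property. If $k\ge0$, $a\ge0$ and $|a-a_k|\le\varepsilon\sigma_k$, then $\Gamma(a,a_{k+1})\le2\sigma_k$, and for every $t\ge0$,*
$$\Gamma(a,t)\ge\Gamma(a,a_{k+1})-\eta\sigma_k\quad\Longrightarrow\quad|t-a_{k+1}|\le\varepsilon\sigma_{k+1}.$$

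*Proof.* By self-similarity it suffices to treat the finitely many indices $k\le m^3+1$. We first check that $a_{k+1}$ is the unique maximizer of $\Gamma(a_k,\cdot)$, with value at most $\sigma_k$.

For $k<m^3$, we have $\Gamma(k,t)=t-k$ on $[k,k+1]$. By (10), $\Gamma(k,t)\le1/(t-k)<1$ for $k+1<t\le P-m^2$, and $\Gamma(k,t)\le m^4/(m^4+1)$ for larger $t$.

For $k=m^3$, the function vanishes on the gap and increases on the plateau. For $t>P$ it is at most $m^4/(t-m^3)<\Gamma(a_k,P)<1$. The case $k=m^3+1$ is a scaled copy of $k=0$.

Next, for $(a,t)$ near $(a_k,a_{k+1})$ with $t\neq a_{k+1}$,
$$\partial_t\log\Gamma(a,t)=\frac{2g(t)}{F(t)-F(a)}-\frac1{t-a}.$$
To the left of $a_{k+1}$, $g(t)$ has modulus one and the sign of $F(t)-F(a)$. Since $|F(t)-F(a)|\le t-a$, the derivative is positive. To the right, $g(t)$ is zero or has the opposite sign, so the derivative is negative.

The function $\Gamma$ is continuous and tends to zero as $t\to\infty$, uniformly for bounded $a$. Hence, for small $\varepsilon$ and all $|a-a_k|\le\varepsilon\sigma_k$, the point $a_{k+1}$ remains the unique maximizer, with value at most $2\sigma_k$. By compactness, $\Gamma(a,a_{k+1})-\Gamma(a,t)$ has a positive lower bound over these $a$ and all $|t-a_{k+1}|\ge\varepsilon\sigma_{k+1}$. Take $\eta$ smaller than each of these finitely many bounds. ∎

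### A.3 Completing the proof of Theorem 2.1

Let $m$ be the largest even integer with $256m^4\lambda\le1$, and put $\beta=\lambda m^3/(1-C_1/m)$. For small $\lambda$, we have $\beta\le1/m$ and $1/m\le C\lambda^{1/4}$. Therefore
$$\sigma_k\ge r^{k/m^3}\ge\exp\big(-(1+C\lambda^{1/4})\lambda k\big).\tag{12}$$
Set $R=L+32m^4/\eta$ and $f^*(x)=g(Rx)$. By Lemma A.1, $f^*$ satisfies $\mathrm{SID}(\lambda)$.

Suppose $|a-a_k|\le\varepsilon\sigma_k$, and let $A$ be the cell with endpoints $a/R$ and $1$. For $a<t<R$, (3) gives
$$R\Delta(A,1,t/R)=\Gamma(a,t)+\frac{(F(R)-F(t))^2}{R-t}-\frac{(F(R)-F(a))^2}{R-a}.$$
The oscillation of $F$ on $[a,\infty)$ is at most $2m^2\sigma_k$, and $F$ is constant beyond $L$. Consequently, for all $t\in[0,R]$,
$$|R\Delta(A,1,t/R)-\Gamma(a,t)|\le\frac{4m^4\sigma_k^2}{R-L}\le\frac{\eta\sigma_k}8.\tag{13}$$

We use [6, Lemma 4.2] with $p=1$, $d=2$ and $\delta=1/n$. It states that for fixed $\alpha>0$ and large $n$, with probability at least $1-1/n$, all intervals and thresholds satisfy
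$$\Delta\le(1+\alpha)\widehat\Delta+\xi,\qquad\widehat\Delta\le(1+\alpha)\Delta+\xi,\qquad\xi=C(1+1/\alpha)U^2\frac{\log n}n.$$
Take $\alpha=\eta/16$ and work on this event. The threshold $\hat t/R$ chosen by CART satisfies
$$\Delta(A,1,\hat t/R)\ge(1-2\alpha)\Delta(A,1,a_{k+1}/R)-2\xi.$$
Together with (13) and $\Gamma(a,a_{k+1})\le2\sigma_k$, this yields
$$\Gamma(a,\hat t)\ge\Gamma(a,a_{k+1})-\eta\sigma_k/2-2R\xi.$$
For small $\lambda$ and $k\le\log(n)/(2\lambda)$, (12) gives $\sigma_k\ge n^{-3/4}$. Hence $2R\xi\le\eta\sigma_k/2$ for large $n$, and Lemma A.2 gives $|\hat t-a_{k+1}|\le\varepsilon\sigma_{k+1}$.

By induction from the root, the rightmost leaf at depth $d$ has its left endpoint within $\varepsilon\sigma_d/R$ of $a_d/R$. It therefore contains the whole next block. The first two steps of that block have values $\pm1$ and length $r\sigma_d/R$ each. Any constant prediction on this leaf thus has squared error at least $2r\sigma_d/R\ge\sigma_d/R$. With (12), this proves (5).

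Inequality (6) follows after adjusting the constants, because $\lambda/\log2\le(1+\lambda/\log2)\phi(\lambda)$. ∎

## Appendix B. Proofs in Section 3

### B.1 Notations

A *model* is a pair $(f,\rho)$ of Borel functions on $Q$ with $|f|\le M$ and $\underline\theta\le\rho\le\bar\theta$, where these bounds are fixed. Its design is the probability measure proportional to $\rho$. Write
$$v(A)=V(A)/\mu(A),\qquad G_j(A)=\sup_b\Delta(A,j,b)/\mu(A).$$

For $T\subseteq[p]$ and a rectangle $B\subseteq[0,1]^{T^c}$, let
$$E_{T,B}=\{x\in Q: f(x_T,\cdot)\text{ is a.e. constant on }B\}.$$
This is a Borel set, and membership depends only on $x_T$. Let $C_T$ be the case $B=[0,1]^{T^c}$, with $C_{[p]}=Q$. Thus $C_T$ is the set where $T$ determines $f$. Fubini's theorem gives two facts.

- **(F1)** If $S\subseteq T$, then $C_S\subseteq C_T$ up to a null set.
- **(F2)** If $j\notin T$ and the $j$-th side of $B$ is $[0,1]$, then $j$ is inactive at almost every $x\in E_{T,B}$ with $x_{T^c}\in B$.

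For $x\in Q$ and $\ell\in[0,1]^p$, define $\Phi_{x,\ell}:Q\to Q$ by
$$\Phi_{x,\ell}(u)=\big(x_j+\ell_j(u_j-x_j)\big)_{j\in[p]}.$$
We call $x$ *regular* for a bounded Borel function $w$ if $\ell\mapsto w\circ\Phi_{x,\ell}$ is continuous from the closed cube $[0,1]^p$ to $L^1(Q)$.

### B.2 Technical lemmas

The first lemma follows the strong differentiation argument of Jessen, Marcinkiewicz and Zygmund [5].

**Lemma B.1.** *Almost every $x$ is regular for a given bounded Borel function $w$.*

*Proof.* Define
$$\mathcal M_jw(x)=\sup_{0\le t\le1}\int_0^1|w(x_1,\dots,x_j+t(u-x_j),\dots,x_p)|\,du.$$
This is at most $|w|$ plus the one-dimensional Hardy–Littlewood maximal function in direction $j$. So $\mathcal M_j$ is bounded on $L^2(Q)$. By Fubini's theorem,
$$\sup_\ell\|w\circ\Phi_{x,\ell}\|_1\le\mathcal M_1\cdots\mathcal M_pw(x).$$
Choose continuous $w_i$ with $\|w-w_i\|_2\le2^{-i}$. Then $\mathcal M_1\cdots\mathcal M_p(w-w_i)(x)\to0$ for almost every $x$. At such a point, $\ell\mapsto w\circ\Phi_{x,\ell}$ is a uniform limit of continuous maps. ∎

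**Lemma B.2.** *For a fixed rectangle $A$, the quantities $v(A)$ and $G_j(A)$ are continuous under $L^1$ convergence of models. Moreover, if a model satisfies $\mathrm{SID}(\lambda)$, then:*

1. *for $x$ regular for $f$ and $\rho$, the model $(f\circ\Phi_{x,\ell},\rho\circ\Phi_{x,\ell})$ satisfies $\mathrm{SID}(\lambda)$ for every $\ell\in[0,1]^p$;*
2. *for every $S$ and almost every $x_S$, the slice $(f(x_S,\cdot),\rho(x_S,\cdot))$ satisfies $\mathrm{SID}(\lambda)$.*

*Proof.* Continuity of $v(A)$ is immediate. Consider a threshold within relative distance $\varepsilon$ of an end of the $j$-th side. One child has conditional probability at most $\kappa\varepsilon$, so (4) gives $\Delta/\mu(A)\le4M^2\kappa\varepsilon$. For all other thresholds, the denominators in (3) are bounded below and the integrals converge uniformly in the threshold. This proves continuity of $G_j(A)$.

If all $\ell_j>0$, the model in (1) is a rescaled restriction to a rectangle, and so satisfies SID. The general case follows by continuity.

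If $\ell_j=0$, neither function depends on $u_j$, so splits in direction $j$ have zero decrease. Taking $\ell=0$ on $S$ and $\ell=1$ elsewhere proves (2). ∎

**Lemma B.3.** *Under $\mathrm{SID}(\lambda)$, we have $C_S\cap C_T\subseteq C_{S\cap T}$ up to a null set.*

*Proof.* Fix $x_{S\cap T}$ and use Lemma B.2(2). It suffices to show that if $S,T$ are disjoint and nonempty, and $|C_S|,|C_T|>0$, then $f$ is a.e. constant.

On $C_S$, $f$ agrees a.e. with a function of $x_S$. On $C_T$, it agrees a.e. with a function of $x_T$. The intersection is a product set, so both functions are a.e. equal to one constant. Subtracting it, we have $f=0$ a.e. on $C_S\cup C_T$. Suppose that $f$ is not a.e. zero, and fix $0<\varepsilon<\lambda/(2\kappa)$.

We use the following observation. If a subset $Z$ of a unit cube has $0<|Z|<1$, then some rectangle $B$ satisfies $|B\setminus Z|=\varepsilon|B|$. Indeed, the Lebesgue density theorem gives rectangles where this proportion is close to $0$ and close to $1$, and we can deform one continuously into the other.

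Let $Z$ be the set of $x_S$ whose section of $f$ vanishes a.e. Then $0<|Z|<1$; choose $B$ as above. Let $Z'$ be the set of $x_T$ whose section of $f$ vanishes a.e. on $\{x_S\in B\}$. Then $|Z'|>0$, and $|Z'|<1$ because $|B\setminus Z|>0$. Choose $B'$ with $|B'\setminus Z'|=\varepsilon|B'|$, and put
$$A=\{x_S\in B,\ x_T\in B'\}.$$
We have $\int_Af^2\,d\mu>0$. On $A$, the function $f$ vanishes a.e. outside $E=\{x_S\notin Z,\ x_T\notin Z'\}$.

Let $H$ be $A$ or a child of $A$ under any split. At least one of the factors $B,B'$ is unchanged in $H$. Hence $|E\cap H|\le\varepsilon|H|$ and $\mu(E\cap H)\le\kappa\varepsilon\mu(H)$. By Cauchy–Schwarz,
$$\frac{(\int_Hf\,d\mu)^2}{\mu(H)}\le\kappa\varepsilon\int_Hf^2\,d\mu.$$
It follows from (3) that $\Delta^*(A)\le\kappa\varepsilon\int_Af^2\,d\mu$. Also $V(A)\ge(1-\kappa\varepsilon)\int_Af^2\,d\mu$. Since $\kappa\varepsilon<\lambda/2$, this contradicts SID. ∎

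**Lemma B.4.** *If $\mathrm{SID}(\lambda)$ holds and all $p$ features are active on a set of positive measure, then $p\le1/\lambda$.*

*Proof.* Call a closed rectangle *rational* if its endpoints are rational. Choose an interior point $x$ such that:

- all features are active at $x$;
- $x$ is regular for $f$, for $\rho$, and for every $1_{E_{T,B}}$ with $B$ rational;
- $x$ lies outside the exceptional sets in (F2) for all rational $B$.

The last two requirements exclude only countably many null sets.

Write $\Phi_\ell=\Phi_{x,\ell}$ and $f_\ell=f\circ\Phi_\ell$. Let $\mathbb P_\ell$ be the probability measure on $Q$ proportional to $\rho\circ\Phi_\ell$, with expectation $\mathbb E_\ell$. Its density lies in $[1/\kappa,\kappa]$. Let $v(\ell)$ and $G_j(\ell)$ be the quantities $v(Q)$ and $G_j(Q)$ of this model. By Lemma B.2 they are continuous on $[0,1]^p$, and
$$\max_jG_j(\ell)\ge\lambda v(\ell),\qquad G_j(\ell)=0\ \text{ if }\ell_j=0.$$

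**Step 1: a rectangle on which all features are tied.** Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. For $\gamma>0$, Brouwer's theorem gives a fixed point $\ell$ of
$$\ell\longmapsto\big(\Pi(\ell_j+\gamma-G_j(\ell))\big)_{j\in[p]}.$$
No coordinate of this fixed point is zero. Hence $G_j(\ell)\le\gamma$ for all $j$, with equality whenever $\ell_j<1$. By SID, $v(\ell)\le\gamma/\lambda$.

Take a sequence $\gamma\to0$ along which the fixed points converge to some $\ell^*$. All limits below are along this sequence or a subsequence. Put
$$T=\{j:\ell_j^*=0\},\qquad B^*=\prod_{j\notin T}\big[x_j-\ell_j^*x_j,\ x_j+\ell_j^*(1-x_j)\big].$$
Since $v(\ell^*)=0$, the function $f(x_T,\cdot)$ is a.e. constant on $B^*$. So $x\in E_{T,B}$ for every rational $B\subseteq B^*$.

If $\ell_j^*=1$ for some $j$, we can choose such a $B$ that contains $x_{T^c}$ and has $j$-th side $[0,1]$. Then (F2) makes $j$ inactive at $x$, a contradiction. Hence $G_j(\ell)=\gamma$ for all $j$ once $\gamma$ is small.

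Set $\tilde f=(f_\ell-\mathbb E_\ell f_\ell)/\sqrt\gamma$. By (4), for each $j$ there are a child $H_j$ of a split in direction $j$, with $q_j=\mathbb P_\ell(H_j)\le1/2$, and a function $h_j=\pm(1_{H_j}-q_j)/\sqrt{q_j(1-q_j)}$ such that
$$\mathbb E_\ell\tilde f^2\le1/\lambda,\qquad\mathbb E_\ell[\tilde fh_j]\to1.\tag{14}$$
Passing to a subsequence, assume $q_j\to q_j^*$ for every $j$.

Write $\mathbb P_*=\mathbb P_{\ell^*}$. The densities of $\mathbb P_\ell$ converge to that of $\mathbb P_*$ in $L^1(Q)$, and hence in $L^2(Q)$. Under $\mathbb P_*$, the coordinates in $T$ are independent of each other and of $u_{T^c}$.

**Step 2: if $j\notin T$, then $q_j^*=0$.** Suppose instead that $q_j^*>0$. Then $h_j$ is uniformly bounded, and $\tilde f$ is bounded in $L^2(Q)$ by (14). Convergence of the densities gives
$$\mathbb E_*h_j\to0,\qquad\mathbb E_*[\tilde fh_j]\to1.\tag{15}$$

Fix a small $\varepsilon>0$ and let $W=[\varepsilon,1-\varepsilon]^{T^c}$. In the coordinates $T^c$, the map $\Phi_{\ell^*}$ sends $W$ into the interior of $B^*$. So one rational rectangle $B\subseteq B^*$ contains the image of $W$ under $\Phi_\ell$ for all $\ell$ close to $\ell^*$. Let
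$$Z=\{u_T:\Phi_\ell(u)\in E_{T,B}\}.$$
Since $x\in E_{T,B}$ and $x$ is regular for the indicator of this set, $|Z|\to1$.

On $\Omega=Z\times W$, the function $\tilde f$ agrees a.e. with a function of $u_T$, whereas $h_j$ depends only on $u_{T^c}$. Independence gives
$$\mathbb E_*[\tilde fh_j1_\Omega]=\mathbb E_*[\tilde f1_\Omega]\ \mathbb E_*[h_j\mid u_{T^c}\in W]=O(\varepsilon)+o(1),$$
where we used the first part of (15). Also $\mathbb P_*(\Omega^c)=O(\varepsilon)+o(1)$, so Cauchy–Schwarz gives
$$\mathbb E_*[\tilde fh_j1_{\Omega^c}]=O(\sqrt\varepsilon)+o(1).$$
The implied constants may depend on $p,\kappa,\lambda$ and $q_j^*$, but not on $\varepsilon$. For small $\varepsilon$, this contradicts the second part of (15).

**Step 3: the tied splits are asymptotically orthonormal.** For $i\ne j$,
$$\mathbb P_\ell(H_i\cap H_j)\le\kappa|H_i||H_j|\le\kappa^3q_iq_j,$$
and therefore $|\mathbb E_\ell[h_ih_j]|\le2\kappa^3\sqrt{q_iq_j}$. This tends to zero unless $q_i^*,q_j^*>0$. In that case $i,j\in T$ by Step 2. The functions $h_i,h_j$ are then uniformly bounded and independent under $\mathbb P_*$, and their means tend to zero. So again $\mathbb E_\ell[h_ih_j]\to0$.

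Thus $\mathbb E_\ell(\sum_jh_j)^2\to p$. By (14) and Cauchy–Schwarz,
$$p=\lim\mathbb E_\ell\Big[\tilde f\sum_jh_j\Big]\le\sqrt{p/\lambda}.$$
Hence $p\le1/\lambda$. ∎

### B.3 Completing the proof of Theorem 3.1

By (F1) and Lemma B.3, at almost every $x$ the family of determining sets is closed under supersets and intersections. It therefore has a least element. A feature $j$ lies outside this element exactly when $[p]\setminus\{j\}$ determines $f$, that is, when $j$ is inactive. So the least element is $S(x)$, which proves the first assertion.

It also follows that $\{x:S(x)=S\}$ agrees, up to a null set, with
$$D_S=C_S\setminus\bigcup_{j\in S}C_{S\setminus\{j\}}.$$
Membership in $D_S$ depends only on $x_S$. On $D_S$ we have $f(x)=f_S(x_S)$ a.e., where $f_S(x_S)=\int f(x_S,y)\,dy$.

Suppose $S\ne\emptyset$ and $|D_S|>0$. By Fubini's theorem and Lemma B.2(2), we can fix $x_{S^c}$ so that the resulting slice satisfies $\mathrm{SID}(\lambda)$ and has all its $\#S$ features active on a set of positive measure. Lemma B.4 gives $\#S\le1/\lambda$. This proves the second assertion and (7). ∎

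### B.4 Proof of Proposition 3.3

Let $\psi(s)=e^{-|s|}$ for $|s|\ge1$ and $\psi(s)=(3-s^2)/(2e)$ for $|s|\le1$. This function is $C^1$, unimodal and at most $e^{-|s|}$.

**The LRP constant.** We use two facts from [6, Examples 3.1 and 3.3]. Inequality (9) holds with a universal constant for quadratic polynomials, and with $\tau=2\sqrt3\,\max|g'|/\min|g'|$ for strictly monotone functions with derivative bounded away from zero.

An interval of length at most $1/2$ lies in $[-1,1]$ or in $\{|s|\ge1/2\}$. In the second case, $|\psi'|$ varies on it by a bounded factor. So $\psi$ satisfies (9) on all such intervals with a universal constant.

If $1/2\le|J|\le m$, choose $J_0\subseteq J$ of length $1/2$ containing the maximizer of $\psi$ on $J$. Then $\int_J|\psi'|\le2\max_J\psi\le C\int_{J_0}|\psi'|$. Hence
$$\Big(\int_J|\psi'|\Big)^2\le C\inf_c\int_{J_0}(\psi-c)^2\le\frac{Cm}{|J|}\inf_c\int_J(\psi-c)^2.$$
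Inequality (9) is invariant under affine changes of the variable. Therefore $g(t)=\psi(m(t-1/2))$ belongs to $LRP([0,1],\sqrt{C_0m})$ for all $m\ge1$, with $C_0$ universal. Take $m=\tau^2/C_0$. By hypothesis, we may assume $m\ge16p(1+\log\kappa)$.

**The model.** Put
$$f(x)=\sum_jg(x_j),\qquad w=\frac{1+\log\kappa}m\le\frac1{16p},\qquad W=[\tfrac12-w,\tfrac12+w].$$
Let $\rho(x)=\kappa$ if no coordinate of $x$ lies in $W$, and $\rho(x)=1$ otherwise. We compute with the unnormalized measure $\rho\,dx$, which leaves $\Delta^*/V$ unchanged.

We have $\int g\le2/m$, $\kappa\int_{W^c}g\le1/m$ and $\int g^2\ge2/(e^2m)$. Since $\rho\ge1$ and $m\ge16$,
$$V(Q)\ge p\Big(\int g^2-\Big(\int g\Big)^2\Big)\ge\frac{cp}m.\tag{16}$$

**The impurity decrease.** By symmetry, consider a split in the first feature. For $t\notin W$, the integrals
$$a_0=\int\rho(t,y)\,dy\in[\max(1,\kappa/2),\kappa],\qquad b_0=\int\sum_{j\ge2}g(y_j)\rho(t,y)\,dy\le\frac{3p}m$$
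do not depend on $t$. For $t\in W$ they become $1$ and some $b_1\le2p/m$.

Apply (3) with the constant $c_0=b_0/a_0$. The function $\omega(t)=\int(f(t,y)-c_0)\rho(t,y)\,dy$ equals $a_0g(t)$ outside $W$ and $g(t)+b_1-c_0$ on $W$. So
$$\int_0^1|\omega|\le\frac3m+\frac{6wp}m\le\frac4m.$$
A child whose first side has length at least $1/4$ has mass at least $\kappa/16$. It contributes at most $256/(\kappa m^2)$ to (3). A shorter child lies in $\{|x_1-1/2|\ge1/4\}$ and contributes at most $\kappa e^{-m/2}$. This is at most $C/(\kappa m^2)$, because $\kappa\le e^{m/16}$.

Thus $\Delta^*(Q)\le C/(\kappa m^2)$. Combining this with (16) and $m=\tau^2/C_0$ proves the proposition. ∎

## References

[1] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[2] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science* 288, 2002.

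[3] M. Cattaneo, J. Klusowski and P. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.

[4] C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50, 2022.

[5] B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fundamenta Mathematicae* 25, 1935.

[6] R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. *NeurIPS*, 2023. Numbering refers to arXiv:2310.17114.

[7] V. Syrgkanis and M. Zampetakis. Estimation and inference with trees and forests in high dimensions. *COLT*, 2020.

[8] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*, 2022.

[9] Y. S. Tan, J. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

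[10] Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
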